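# Root-n inference for partially identified effects in L²-sensitivity analysis, without margin conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Many causal estimands, such as the fraction of units harmed by a treatment, are only partially identified even under unconfoundedness. Their sharp bounds are nonsmooth, and root-$n$ estimation usually rests on a margin condition. We show that an $L^2$-budget for unmeasured confounding removes this difficulty. Under overlap, and with the weights in the budget held fixed, the sharp Lagrangian bound on the mean of any bounded measurable function of the potential outcomes is pathwise differentiable at every distribution. Its one-step estimator is efficient if the conditional law of the treatment and outcome is estimated at Hellinger rate $o(n^{-1/4})$. The same holds in finite models with structural restrictions, such as instrumental variable models, when the cell probabilities are bounded below. Within a class of smooth penalties for a binary treatment and finite outcomes, we characterize those that give differentiability for every estimand. Finally, consider the fraction harmed with a binary outcome and $s$-Hölder nuisance functions of $d$ covariates, and let $\delta_n=n^{-s/(2s+d)}$. Up to logarithms, the minimax rate for the sharp bound at a small budget $\rho\ge0$ is $n^{-1/2}+\delta_n^2/(\delta_n+\sqrt\rho)$, whereas the rate in $L^\infty$-analysis is no better than $\delta_n$.

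## 1 Introduction

Unconfoundedness cannot be checked from observational data. Since Cornfield et al. [1959], sensitivity analysis has therefore asked how much confounding a conclusion can withstand. The marginal sensitivity model of Tan [2006] answers this with a uniform bound on the odds ratio between the full and observed data propensity scores. Its bounds for average outcomes are well understood [Zhao et al., 2019; Dorn and Guo, 2023; Dorn et al., 2021].

Zhang and Zhao [2022] replaced the uniform bound by a second moment of the propensity score ratio. They solved the resulting Lagrangian program for an average potential outcome, derived efficient influence functions (EIFs) from the closed-form solution, and constructed confidence bands. Related average-case models were proposed by Jin et al. [2022], Huang and Pimentel [2022] and Chernozhukov et al. [2022]. The usual argument for these models is that they are less pessimistic. This article gives a statistical argument for them, which concerns estimands beyond the average outcome.

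Examples of such estimands are the fraction harmed [Kallus, 2022], the distribution of individual effects [Fan and Park, 2010] and the average effect in an instrumental variable study [Balke and Pearl, 1997]. Their sharp bounds are values of linear programs. These values have kinks, where regular estimation is impossible [Hirano and Porter, 2012].

Covariate-assisted methods have been developed by Levis et al. [2023], Ji et al. [2023], Ben-Michael [2025] and Khandamiryan and Semenova [2026]. The dual bounds of Ji et al. are valid in experiments for any outcome model, but the rate needed for sharpness depends on a margin condition. Ben-Michael obtains asymptotic normality under margin and nondegeneracy conditions, or for an entropic approximation of the bound. Margin conditions fail in ordinary situations. For the fraction harmed, they fail as soon as a subgroup has zero average effect.

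In Section 2, we show that the sharp Lagrangian bounds of $L^2$-analysis have no such kinks (Theorem 1). For unrestricted potential outcomes, we need overlap and a bounded estimand. We need neither continuity nor a unique worst case, and the constants do not depend on the outcome spaces. Theorem 2 identifies which smooth measures of confounding share this property for a binary treatment and finite outcomes.

In Section 3, we obtain efficient one-step estimators and simultaneous confidence bands (Theorems 3 and 4). Theorem 5 compares the two analyses in the minimax sense. For the fraction harmed, a fixed positive $L^2$-budget squares the nonparametric part of the estimation error, and an $L^\infty$-budget does not. The theorem also shows that the $n^{-1/4}$ requirement, which Zhang and Zhao regard as stringent, cannot be weakened by any power of $n$ for general estimands. All proofs are in the appendices.

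Several ideas come from elsewhere. Smoothing by a quadratic penalty goes back to Moreau [1965], although our penalty acts on a latent quantity and the observed law enters through exact constraints. With two arms, our conditional program is a semi-coupling problem in the sense of Chizat et al. [2018]. Stability of unbalanced transport potentials has been studied by Vacher and Vialard [2022] and, with entropic regularization, by Andrade et al. [2026]. One-sided validity through convex duality is due to Dorn et al. [2021] and Ji et al. [2023]. Our lower bounds use the moment matching method of Lepski et al. [1999] and Cai and Low [2011].

### 1.1 Preliminary: assumption & notation

We observe i.i.d. copies of $O=(X,Z,Y)\sim\mathbb P$, where $Z$ takes $K$ values. Each unit has a latent type $W\in\mathcal W$, and $Y=y_Z(W)$ for known maps $y_z:\mathcal W\to\mathcal Y_z$. The estimand is $\theta=\mathbb E f(W)$ for a known measurable $f:\mathcal W\to[0,1]$. Let $P_x$ be the law of $(Z,Y)$ given $X=x$, and let $e_z(x)=P_x(Z=z)$.

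**Assumption 1.** All spaces are standard Borel, and the laws $P_x$ have densities with respect to one $\sigma$-finite measure $\nu$. For some $\kappa>0$, every $P_x$ belongs to the class $\mathcal M$ of one of the following settings.

- **(A) Unrestricted potential outcomes.** $\mathcal W=\prod_z\mathcal Y_z$, the maps $y_z$ are the coordinates, and $\mathcal M=\{P:P(Z=z)\ge\kappa\text{ for all }z\}$.
- **(B) Finite structural models.** $\mathcal W$ is finite, each $y_z$ is onto, and $\mathcal M=\{P:P(Z=z,Y=y)\ge\kappa\text{ for all }z\text{ and }y\in\mathcal Y_z\}$.

Setting (A) allows continuous or multivariate outcomes and estimands such as $\Pr\{Y(1)-Y(0)\le c\}$. Setting (B) includes the Balke–Pearl model, where $Z$ is the instrument, $Y$ records the treatment and the outcome, and $W$ is one of 16 response types.

We write $Pa=\int a\,dP$ and $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, and let $\mathbb P_n$ be the empirical measure. The treatment probabilities of laws $P,P'$ of $(Z,Y)$ are denoted by $e,e'$. The notation $a\lesssim b$ means $a\le Cb$ for a constant $C$.

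## 2 Sensitivity analysis for general estimands

An *explanation* of $\mathbb P$ is a law $Q$ of $(X,Z,W)$ that induces $\mathbb P$ and has positive full data propensity scores $p_z(X,W)=Q(Z=z\mid X,W)$. We study lower bounds on $\theta$ over sets of explanations. Upper bounds follow on replacing $f$ by $1-f$.

### 2.1 L∞-analysis

For a binary treatment and $\Gamma\ge1$, let $L_\infty(\Gamma)$ be the infimum of $\mathbb E_Qf(W)$ over explanations satisfying
$$\Gamma^{-1}\le\frac{p_1(X,W)/p_0(X,W)}{e_1(X)/e_0(X)}\le\Gamma .$$

### 2.2 L²-analysis

Fix weights $\omega_z(x)\in[\kappa,1]$. We measure confounding by the mean squared error of the inverse probability weights,
$$R(Q)=\mathbb E_Q\Big[\omega_Z(X)\Big\{\frac1{p_Z(X,W)}-\frac1{e_Z(X)}\Big\}^2\Big]=\mathbb E\sum_z\frac{\omega_z(X)}{e_z(X)}\operatorname{Var}_Q(h_z\mid X,Z=z),$$
where $h_z=e_z/p_z$. When $\omega=e$, this is the excess second moment of Zhang and Zhao [2022], summed over the arms and evaluated at a common confounder. When $K=2$ and $\omega=1$, it is the squared error of the Riesz representer in Chernozhukov et al. [2022]. The weights may come from a pilot estimate of $e$, but they do not vary with $\mathbb P$. Section 2.3 shows why this matters.

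For positive probability vectors $p,q$, and with $x$ suppressed, define
$$\Omega(p)=\sum_z\frac{\omega_z}{p_z},\qquad g_z(p)=2\Omega(p)-\frac{\omega_z}{p_z^2},$$
$$D(p,q)=\sum_z\frac{\omega_z(p_z-q_z)^2}{p_zq_z^2}=\Omega(p)-\sum_zp_zg_z(q).\tag{1}$$
Then $R(Q)=\mathbb E_QD(p,e)=\mathbb E_Q\Omega(p)-\mathbb E\Omega(e)$. Nothing is lost by taking $W$ as the confounder. If $Z$ and $W$ are independent given $(X,U)$, Jensen's inequality shows that the same measure computed from $U$ is at least $R(Q)$.

The sharp *sensitivity curve* and its *Lagrangian form* are
$$L(\rho)=\inf_{Q:\,R(Q)\le\rho}\mathbb E_Qf(W),\qquad\psi_\lambda=\inf_Q\{\mathbb E_Qf(W)+\lambda R(Q)\}=\inf_\rho\{L(\rho)+\lambda\rho\}.$$
Since $R$ is convex, $L$ is convex and nonincreasing. Moreover,
$$L(\rho)\ge\psi_\lambda-\lambda\rho,\quad\text{with equality exactly when }-\lambda\in\partial L(\rho).\tag{2}$$
Let $v_\lambda(P)$ be the value of the Lagrangian program in one stratum with law $P$ and weights $\omega$. The following example shows how the two analyses differ.

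**Proposition 1.** *Let $Z,Y\in\{0,1\}$, $W=(Y(0),Y(1))$, $f=1\{Y(1)<Y(0)\}$ and $\omega=1/4$. For $|t|<1$, let $P^t$ give mass $(1+t)/4$ to each cell with $Z\ne Y$ and $(1-t)/4$ to each cell with $Z=Y$.*

*(i) The $L^\infty$-bound in this stratum is $(t-\gamma)_+/(1-\gamma)$, where $\gamma=(\Gamma-1)/(\Gamma+1)$.*

*(ii) Let $\chi(u)=u^2/(1-u^2)$, and let $u_\lambda\in(0,1)$ solve $\chi(u)+(1-u)\chi'(u)=1/\lambda$. Then $v_\lambda(P^t)=\lambda\chi(t_+)$ for $t\le u_\lambda$. For $t>u_\lambda$, it follows the tangent line at $u_\lambda$.*

The unconfounded bound $t_+$ has a kink at zero. $L^\infty$-analysis moves the kink to $\gamma$, while $L^2$-analysis removes it. Our main result shows that the removal occurs for every estimand.

**Theorem 1.** *Let Assumption 1 hold, with $\lambda\ge\lambda_0>0$ in setting (A) and $\lambda>0$ in setting (B). For each $P\in\mathcal M$ there is a function $\phi_P(z,y)$ with $|\phi_P|\le C(1+\lambda)$ such that, for all $P'\in\mathcal M$ with $P'\ll P$,*
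$$-\lambda D(e',e)\le v_\lambda(P')-P'\phi_P\le C(1+\lambda)H^2(P,P'),\tag{3}$$
$$P'(\phi_P-\phi_{P'})^2\le C(1+\lambda)^2H^2(P,P').\tag{4}$$
*The constant $C$ depends only on $(K,\kappa,\lambda_0)$ in (A) and on $(K,\kappa,|\mathcal W|)$ in (B). Furthermore, $\psi_\lambda=\mathbb Ev_\lambda(P_X)$ is pathwise differentiable at $\mathbb P$. Its uncentered EIF in the nonparametric model is $\phi_\lambda(O)=\phi_{P_X}(Z,Y)$.*

The proof also gives a formula. In setting (B), take any minimizer $Q$ of the stratum program, which is finite-dimensional and convex. Then
$$\phi_P(z,y)=\mathbb E_Q\big[f(W)+\lambda\{g_z(p(W))-g_z(e)\}\,\big|\,Z=z,Y=y\big].$$
In setting (A), $\phi_P$ is a weak limit of these functions along a minimizing sequence. The worst-case explanation may be nonunique or unattained, but the EIF is always well defined.

The reason is that the program, apart from the smooth term $\lambda\Omega(e)$, is convex in $P$. Reweighting an explanation of $P$ by $dP'/dP$ gives an explanation of $P'$ whose cost is smooth in $P'$. A convex function with smooth upper bounds that touch it cannot have a kink. The work lies in making these upper bounds uniform.

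### 2.3 Comparison: which measures of confounding give smooth bounds?

Take a binary treatment and no covariates, and let $p$ and $e$ denote probabilities of $Z=1$. Consider a general penalty $c\in C^2((0,1)^2)$ with $c(e,e)=0$ and $\partial_p^2c>0$, such that $\partial_pc(\cdot,e)$ maps $(0,1)$ onto $\mathbb R$ for each $e$.

**Theorem 2.** *For such a penalty, the following are equivalent.*

*(i) For all finite $\mathcal Y_0,\mathcal Y_1$ and all $f:\mathcal Y_0\times\mathcal Y_1\to\mathbb R$, the map $P\mapsto\inf_Q\mathbb E_Q[f(W)+c(p(W),e)]$ is differentiable at every $P$ with positive cell probabilities.*

*(ii) $c(p,e)=\Omega_0(p)-\Omega_0(e)-\beta(e)(p-e)$ for some functions $\Omega_0$ and $\beta$.*

Thus the average penalty must be a Jensen gap $\mathbb E\Omega_0(p)-\Omega_0(e)$. Our measure $R$ and the mutual information between $Z$ and $W$ both qualify. The penalty $e/p+(1-e)/(1-p)-2$, which lets the weights $\omega=e$ move with $P$, does not.

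## 3 Statistical inference

### 3.1 One-step estimation

Let $\hat P_x\in\mathcal M$ be an estimator of $P_x$ fitted to an independent training sample. We require that it have a jointly measurable $\nu$-density and that $P_x\ll\hat P_x$; a positive density estimate ensures the latter. Define
$$\hat\phi_\lambda(O)=\phi_{\hat P_X}(Z,Y),\qquad\hat\psi_\lambda=\mathbb P_n\hat\phi_\lambda,$$
$$\varepsilon_n^2=\mathbb E_XH^2(P_X,\hat P_X),\qquad b_n=\mathbb E_XD(e(X),\hat e(X)).$$
Note that $b_n\lesssim\|\hat e-e\|_2^2\lesssim\varepsilon_n^2$.

**Theorem 3.** *In the setup of Theorem 1, $\hat\psi_\lambda-\psi_\lambda=(\mathbb P_n-\mathbb P)\phi_\lambda+\mathrm{Rem}$, where, given the training sample,*
$$(\mathbb E\,\mathrm{Rem}^2)^{1/2}\le C(1+\lambda)(\varepsilon_n^2+\varepsilon_n/\sqrt n).$$
*In particular, $\hat\psi_\lambda$ is asymptotically normal and efficient if $\varepsilon_n=o_P(n^{-1/4})$.*

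The bound holds for each fold, so cross-fitting recovers the efficiency of the full sample.

### 3.2 Simultaneous confidence bands

Fix $0<\lambda_0<\lambda_1<\infty$ and $\alpha\in(0,1)$. Let $\mathcal D_n$ be the grid that divides $[\lambda_0,\lambda_1]$ into $2^{\lceil\log_2n\rceil}$ equal parts. Following (2), define
$$\hat L(\rho)=\max_{\lambda\in\mathcal D_n}(\hat\psi_\lambda-\lambda\rho).$$
Let $A_i$ be independent standard normal multipliers. Let $\hat q$ be the $(1-\alpha)$-quantile, given the data, of $\max_{\lambda\in\mathcal D_n}n^{-1/2}\sum_iA_i\{\hat\phi_\lambda(O_i)-\hat\psi_\lambda\}$.

**Theorem 4.** *Let Assumption 1 hold.*

*(i) Suppose the variances of $\hat\phi_\lambda(O)$, $\lambda\in\mathcal D_n$, given the training sample are bounded away from zero. Then, however inaccurate $\hat P$ is,*
$$\Pr\{\hat L(\rho+b_n)-\hat q/\sqrt n\le L(\rho)\text{ for all }\rho\ge0\}\ge1-\alpha-o(1).$$
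*The term $b_n$ can be omitted if $\|\hat e-e\|_2=o_P\{(n\log n)^{-1/4}\}$.*

*(ii) Suppose $\varepsilon_n=o_P(n^{-1/4})$, and let $I=\{\rho:\partial L(\rho)\cap[-\lambda_1,-\lambda_0]\neq\emptyset\}$. Then $\hat q=O_P(1)$ and $\sup_{\rho\in I}|\hat L(\rho)-L(\rho)|=O_P(n^{-1/2})$. If $L$ is differentiable at $\rho\in I$ with derivative $-\lambda_*$, then*
$$\hat L(\rho)-L(\rho)=(\mathbb P_n-\mathbb P)\phi_{\lambda_*}+o_P(n^{-1/2}).$$

Part (i) places no accuracy requirement on the outcome model, and error in the propensity score acts as additional confounding. Inverting the band gives a lower confidence limit for the smallest budget that overturns a conclusion about $\theta$. In part (ii), convexity makes $L$ differentiable at all but countably many points of $I$.

### 3.3 Minimax rates: L∞-analysis vs. L²-analysis

Let the sets $\mathcal Y_z$ be finite and let $\mathcal W$ be their product. Let $\mathcal P_s$ consist of the laws with $X\in[0,1]^d$ whose cell probabilities $x\mapsto P_x(z,y)$ are at least $\kappa$ and have $s$-Hölder norm at most $C_H$. For a functional $T$, write $\mathfrak R_n(T)=\inf_{\hat T}\sup_{\mathcal P_s}\mathbb E|\hat T-T|$. Define
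$$\delta_n=n^{-s/(2s+d)},\qquad r_n(\rho)=\frac1{\sqrt n}+\frac{\delta_n^2}{\delta_n+\sqrt\rho}.$$

**Theorem 5.** *The following hold for all large $n$, with constants that do not depend on $n$ or $\rho$.*

*(i) For every $f$, every $\omega$ and all $\rho\in[0,1]$, we have $\mathfrak R_n(L(\rho))\lesssim r_n(\rho)\log n$.*

*Now take the estimand and weights of Proposition 1, with $\kappa\le1/8$ and $C_H$ sufficiently large.*

*(ii) For all $\rho\in[0,1/24]$, we have $\mathfrak R_n(L(\rho))\gtrsim r_n(\rho)(\log n)^{-25}$.*

*(iii) For each $\Gamma\ge1$ with $\kappa<1/(2+2\Gamma)$, we have $\mathfrak R_n(L_\infty(\Gamma))\gtrsim\delta_n(\log n)^{-12}$.*

For the fraction harmed, no finite smoothness permits root-$n$ estimation of the unconfounded bound or of these $L^\infty$-bounds. At a fixed $\rho\in(0,1/24]$, the $L^2$-bound has the root-$n$ rate, up to logarithms, exactly when $s\ge d/2$, that is, when $\delta_n\le n^{-1/4}$. The improvement begins at $\rho\asymp\delta_n^2$, where the confounding allowed for matches the nuisance error.

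## 4 Discussion

We have shown that $L^2$-analysis gives regular Lagrangian bounds for all bounded estimands in settings (A) and (B). No estimand-specific influence function or margin condition is needed. This does not give faster estimation of $L(0)$, since $L(\rho)$ is a weaker bound. It is, however, the sharp bound under the stated budget, so an analyst who already allows for that much confounding incurs no smoothing bias.

Some limitations remain. Unbounded estimands and structural restrictions on continuous outcomes are not covered. The constants in setting (A) deteriorate as $\lambda_0\to0$. We assume that the stratum program is solved exactly, and we have not studied its discretization for continuous outcomes. The logarithmic factors in Theorem 5 are not optimized.

# Appendices

## A Proof of Proposition 1

The map $(z,y_0,y_1)\mapsto(1-z,1-y_1,1-y_0)$ preserves $P^t$, the estimand, $R$ and the $L^\infty$-constraint. By convexity, we may average an explanation with its image and so assume that it is invariant.

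The harmed and helped types then have propensity $1/2$. Call their masses $b$ and $b'$. Type $(1,1)$ has mass $(1+t)/4-b/2$ in arm 0 and $(1-t)/4-b'/2$ in arm 1, and type $(0,0)$ is its image. These two types have total mass $1-b-b'$ and satisfy
$$|1-2p_1|=u:=|t-b+b'|/(1-b-b').$$
Hence $R=(1-b-b')\chi(u)$, and the $L^\infty$-constraint reads $u\le\gamma$. The value $b=t_+$ is attained with $u=0$. For $b<t$, both $u$ and $R$ increase with $b'$, so $b'=0$ is optimal. This gives (i).

It also shows that, for $0\le b\le t$, the least value of $R$ is
$$R_t(b)=(1-b)\chi(u)=\frac{(1-t)\chi(u)}{1-u},\qquad u=\frac{t-b}{1-b}\in[0,t].\tag{5}$$
We have $-R_t'(b)=m(u):=\chi(u)+(1-u)\chi'(u)$, which increases from $0$ to $\infty$ on $[0,1)$. Thus $b+\lambda R_t(b)$ is minimized at $u=\min(t,u_\lambda)$. For $t>u_\lambda$, the value is $1-(1-t)\{1-\lambda\chi(u_\lambda)\}/(1-u_\lambda)$. This is linear in $t$ with slope $\lambda\chi'(u_\lambda)$, which proves (ii). ∎

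## B Proof of Theorem 1

We work in one stratum until Section B.4, and put $\Lambda=1+\lambda$. For a finite measure $Q$ on $(Z,W)$ with $W$-marginal $\mu$ and positive propensities $p$, define
$$J(Q)=\int\{f+\lambda\Omega(p)\}\,d\mu,\qquad S(P)=\inf_{Q\text{ explains }P}J(Q).$$
Thus $v_\lambda(P)=S(P)-\lambda\Omega(e)$. The function $\Phi(m)=(\sum_zm_z)^2\sum_z\omega_z/m_z$ is convex, is positively homogeneous of degree one, and extends $\Omega$. Hence $J$ is subadditive and $S$ is convex.

Let $G=f(W)+\lambda g_Z(p(W))$ and $a_Q=\mathbb E_Q[G\mid Z,Y]$. By (1), $Pa_Q=J(Q)$. For $r_z>0$ and $\bar r=\sum_zp_zr_z$, expanding the squares gives
$$\Phi\big((p_zr_z)_z\big)=\sum_zp_zr_zg_z(p)+\sum_z\frac{\omega_z(\bar r-r_z)^2}{p_zr_z}.\tag{6}$$

Since $\kappa$ is arbitrary, the lemmas below also hold, with other constants, when $\kappa$ is replaced by a fixed fraction of itself. We use this for perturbed laws without further comment.

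### B.1 Tame explanations

In setting (A), call an explanation *tame* if all $p_z\ge1/M$, where $M=(2/\lambda_0+4K/\kappa)/\kappa$. In setting (B), call it tame if $J(Q)\le S(P)+1$.

We use the following *product construction* in (A). Given measures on the spaces $\mathcal Y_z$ with masses $m_z>0$ and total mass $\bar m$, let $\mu$ be $\bar m$ times the product of their normalizations, and let $p_z=m_z/\bar m$. This explains the given measures at a cost of at most $\bar m(1+\lambda K\bar m/\min_zm_z)$.

**Lemma 1.** *For $P\in\mathcal M$, $S(P)$ is the infimum of $J$ over tame explanations. These satisfy $|a_Q|\lesssim\Lambda$.*

*Proof.* In (A), take any explanation $Q$. Let $B=\{w:\min_zp_z(w)<1/M\}$, and suppose $\beta=\mu(B)>0$. Keep the part $(1-\beta)1_{B^c}Q$. The remainder dominates $\beta Q$, so it has mass at least $\beta\kappa$ in each arm. Its total mass is at most $2\beta$.

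Replace the remainder by the product construction for its observed measures. The new part has propensities at least $\kappa/2\ge1/M$, and it costs at most $2\beta(1+2\lambda K/\kappa)\le\beta\lambda\kappa M$. The cost of $1_BQ$ was at least $\beta\lambda\kappa M$. The sum of the kept and new parts is therefore tame and costs at most $J(Q)$. For a tame explanation, $|G|\lesssim\Lambda$.

In (B), spread the mass of each cell $(z,y)$ evenly over $y_z^{-1}(y)$. This explanation has $p_z\ge\kappa/|\mathcal W|$, so $S(P)\lesssim\Lambda$. For tame $Q$, we then have $|a_Q|\le\mathbb E_Q|G|/\kappa\le3J(Q)/\kappa\lesssim\Lambda$. ∎

### B.2 A quadratic upper bound

**Lemma 2.** *If $Q$ is a tame explanation of $P\in\mathcal M$, and $P'\in\mathcal M$ satisfies $P'\ll P$, then $S(P')\le P'a_Q+C\Lambda H^2(P,P')$.*

*Proof.* Let $r=dP'/dP$, $r_z(w)=r(z,y_z(w))$ and $t=H^2(P,P')/2<1$. We may assume $t>0$.

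In (B), $rQ$ explains $P'$, and we have $r\ge\kappa$ and $\max|r-1|^2\lesssim t$. By (6),
$$J(rQ)-P'a_Q\lesssim t\lambda\int\Omega(p)\,d\mu\lesssim\Lambda t.$$

In (A), let $N=\{r\notin[1/2,2]\}$. We have $1+r\lesssim(\sqrt r-1)^2$ on $N$, and $(r-1)^2\lesssim(\sqrt r-1)^2$ off $N$. Thus
$$P(N)+P'(N)+P\{(r-1)^21_{N^c}\}\lesssim t.$$
Let $E=\{w:r_z(w)\in[1/2,2]\text{ for all }z\}$. Tameness gives $\mu\le Mp_z\mu$, and the image of $p_z\mu$ under $y_z$ is $P(Z=z,Y\in\cdot)$. Therefore
$$\mu(E^c)\le MP(N)\lesssim t,\qquad\mathbb E_Q[r1_{E^c}]\le P'(N)+2\mu(E^c)\lesssim t,\qquad\sum_z\int_E(r_z-1)^2d\mu\lesssim t.$$
Put $Q'=(1-t)r1_EQ$. By (6), these three bounds and $|G|\lesssim\Lambda$,
$$J(Q')\le J(r1_EQ)\le\mathbb E_Q[rG1_E]+C\lambda t\le P'a_Q+C\Lambda t.$$
The observed measure of $Q'$ is at most $(1-t)P'$. The part of $P'$ left unexplained therefore has mass at least $t\kappa$ in each arm. Its total mass is $t+(1-t)\mathbb E_Q[r1_{E^c}]\lesssim t$. The product construction explains it at cost $O(\Lambda t)$, and subadditivity completes the proof. ∎

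### B.3 The gradient and its stability

**Lemma 3.** *For $P\in\mathcal M$ there is a function $a_P$ with $|a_P|\lesssim\Lambda$ such that*
$$0\le S(P')-P'a_P\le C\Lambda H^2(P,P')\quad\text{for all }P'\in\mathcal M\text{ with }P'\ll P.$$

*Proof.* Take tame explanations $Q_j$ with $J(Q_j)\to S(P)$. Along a subsequence, $a_{Q_j}$ has a weak-$*$ limit $a_P$ in $L^\infty(P)$. Then $Pa_P=S(P)$, and Lemma 2 gives the upper bound.

For the lower bound, first suppose that $r=dP'/dP$ is bounded. For small $t>0$, the measure $P_-=P-t(P'-P)$ is a law with $H^2(P,P_-)=O(t^2)$. Convexity and the upper bound give
$$(1+t)S(P)\le S(P_-)+tS(P')\le(1+t)S(P)-tP'a_P+tS(P')+O(t^2).$$
Hence $S(P')\ge P'a_P$. For general $r$, let $P'_j$ be the normalization of $\min(r,j)P$. Then $P_j'\ll P'$ and $H(P'_j,P')\to0$. The upper bound at $P'$ now yields
$$S(P')\ge\limsup_jS(P'_j)\ge\lim_jP'_ja_P=P'a_P.\qquad∎$$

Applying the lemma along paths $(1+tu)P$ shows that $a_P$ is the gradient of $S$, normalized by $Pa_P=S(P)$. It is therefore unique $P$-almost surely.

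**Lemma 4.** *Suppose $|b|\lesssim\Lambda$ and $P''b\le S(P'')$ for all laws $P''=(1+u)P$ with $|u|\le1/2$. Then $P(b-a_P)^2\lesssim\Lambda\{S(P)-Pb\}$.*

*Proof.* Let $\Delta=S(P)-Pb$ and $\xi=b-a_P+\Delta$. Then $0\le\Delta\lesssim\Lambda$, $P\xi=0$ and $|\xi|\lesssim\Lambda$. Take $u=\xi/(C'\Lambda)$, with $C'$ large enough that $|u|\le1/2$. Lemma 3 and $H^2(P,P'')\le Pu^2$ give
$$-\Delta+\frac{P\xi^2}{C'\Lambda}=P''(b-a_P)\le\frac{C\,P\xi^2}{C'^2\Lambda}.$$
If also $C'\ge2C$, then $P\xi^2\le2C'\Lambda\Delta$. Finally, $P(b-a_P)^2=P\xi^2+\Delta^2$. ∎

Define $\phi_P(z,y)=a_P(z,y)-\lambda g_z(e)$. By (1),
$$v_\lambda(P')-P'\phi_P=S(P')-P'a_P-\lambda D(e',e),$$
so Lemma 3 proves (3). Lemma 4, applied at $P'$ with $b=a_P$, gives $P'(a_P-a_{P'})^2\lesssim\Lambda^2H^2(P,P')$. Since $|g_z(e)-g_z(e')|\lesssim H(P,P')$, this proves (4).

We also record continuity in $\lambda$. For $\lambda<\lambda'$ in $[\lambda_0,\lambda_1]$, we have $S_\lambda\le S_{\lambda'}\le(\lambda'/\lambda)S_\lambda$. Lemma 4 for $S_{\lambda'}$, with $b$ the gradient of $S_\lambda$, gives
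$$P(\phi_{P,\lambda}-\phi_{P,\lambda'})^2\lesssim|\lambda-\lambda'|,\tag{7}$$
where the constant may depend on $\lambda_0$ and $\lambda_1$.

### B.4 Averaging over the covariates

Consider the pairs $(\omega,P)$ with $P\in\mathcal M$ and $P\ll\nu$, under the distance $|\omega-\omega'|+H(P,P')$. This space has a countable dense subset $(\omega^i,P^i)$ in which each $P^i$ has a positive density. For each $j$, let $i_j(x)$ be the first index whose pair is within $2^{-j}$ of $(\omega(x),P_x)$.

Fix a tame $2^{-j}$-optimal explanation of each $P^i$. Apply the construction of Lemma 2 to pass from $P^{i_j(x)}$ to $P_x$. The construction is explicit in the density ratio, so it is measurable in $x$. Changing the weights multiplies $J$ by $1+O(2^{-j})$. By Lemma 3, the resulting explanation of $P_x$ is $O(\Lambda2^{-j})$-optimal. This proves $\psi_\lambda\le\mathbb Ev_\lambda(P_X)$. The reverse inequality follows by conditioning on $X$.

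Next, apply Lemma 4 at $P_x$ with $b=(1-C2^{-j})a_{P^{i_j(x)}}$. It shows that the squared $L^2(P_x)$-distance from $a_{P^{i_j(x)}}$ to $a_{P_x}$ is $O(\Lambda^22^{-j})$. These errors are summable, so $\limsup_ja_{P^{i_j(x)}}$ is a jointly measurable version of $a_{P_x}$.

Finally, let $\mathbb P^{(t)}=(1+tu)\mathbb P$ for a bounded score $u$. Its conditional laws are within Hellinger distance $O(t)$ of $P_x$, uniformly in $x$. Integrating (3) gives $\psi_\lambda(\mathbb P^{(t)})=\mathbb P^{(t)}\phi_\lambda+O(t^2)$. Bounded scores are dense in the nonparametric tangent space, so $\phi_\lambda-\psi_\lambda$ is the EIF. ∎

## C Proof of Theorem 2

**(ii) implies (i).** The function $\Omega_0$ is convex and $C^2$. The value equals $S_0(P)-\Omega_0(e)$, where $S_0(P)=\inf_Q\mathbb E_Q[f+\Omega_0(p)]$ is convex.

Extend $\Omega_0$ to $[0,1]$ by its possibly infinite limits, and allow $p\in\{0,1\}$. The infimum is unchanged, as one sees by mixing with the product explanation. It is now attained at some $Q$. The cost of $(dP'/dP)Q$ is differentiable in $P'$ near $P$, because types with $0<p<1$ contribute smoothly and the others contribute linearly. This cost is at least $S_0(P')$, with equality at $P$. Hence $S_0$ has only one subgradient at $P$ and is differentiable there.

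**(i) implies (ii).** Fix $e$. Let $\sigma$ be the inverse of $\partial_pc(\cdot,e)$, and let $\ell(p)=\partial_ec(p,e)$. It suffices to prove that $\ell$ is affine, since integrating in $e$ and using $c(e,e)=0$ then gives (ii).

Take $\mathcal Y_0=\mathcal Y_1=F$, a finite subset of $\mathbb R$ containing $0$, large enough that $p(y)=\sigma(y_1-y_0)$ takes values on both sides of $e$. Define
$$f(y)=\max_{0<p<1}\{py_1+(1-p)y_0-c(p,e)\}.$$
The maximum is attained at $p(y)$. With $e$ held fixed in the penalty, every explanation of every law $P'$ therefore costs at least $P'Y$, with equality if its propensity is $p(y)$.

Choose a positive law $\mu$ on $F^2$ with $\int p\,d\mu=e$, and let $P$ be the observed law of $(\mu,p)$. Let $\zeta$ be any signed measure with $\sum_{y_0}p\zeta=0$ for each $y_1$ and $\sum_{y_1}(1-p)\zeta=0$ for each $y_0$. For small $|t|$, the pair $(\mu+t\zeta,p)$ is then an optimal explanation of $P$.

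Reweighting this explanation by $dP'/dP$ gives a differentiable upper bound on the value that touches it at $P$. With $e$ held fixed, that upper bound also touches $P'Y$ from above. Its full derivative in the direction $P'-P$ is thus
$$(P'-P)Y+(e'-e)\int\ell(p)\,d(\mu+t\zeta).$$
By (i), this cannot depend on $t$. So $\int\ell(p)\,d\zeta=0$ for all such $\zeta$, and linear algebra gives $\ell(p(y))=p(y)A(y_1)+\{1-p(y)\}B(y_0)$ for some $A,B$. With $o=\sigma/(1-\sigma)$ and $T=\ell(\sigma)/(1-\sigma)$, this reads
$$T(a-b)=o(a-b)A(a)+B(b),\qquad a,b\in F.\tag{8}$$

A solution is determined by $B(0)$, through $A(a)=\{T(a)-B(0)\}/o(a)$ and $B(b)=T(-b)-o(-b)A(0)$. The admissible values of $B(0)$ form a point or a line, and this set decreases as $F$ grows. Hence one value works for all $F$, and (8) holds on $\mathbb R^2$ with $A,B\in C^1$.

Applying $\partial_a+\partial_b$ to (8) gives $o(a-b)A'(a)+B'(b)=0$. Either $A$ is a constant $A_0$, or $A'$ and $B'$ never vanish. In the second case, $\log o(a-b)$ is a function of $a$ plus a function of $b$. Then $o(t)=C\exp(kt)$ with $k>0$, and $A(a)=A_0+A_1\exp(-ka)$. In both cases, (8) shows that $T(a-b)-A_0o(a-b)$ does not depend on $a$, so it is a constant $B_0$. Therefore $\ell(p)=A_0p+B_0(1-p)$. ∎

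## D Proofs of Theorems 3 and 4

Apply (3) and (4) with $P=\hat P_x$ and $P'=P_x$, and integrate over $X$:
$$-C\Lambda\varepsilon_n^2\le\mathbb P\hat\phi_\lambda-\psi_\lambda\le\lambda b_n,\qquad\mathbb P(\hat\phi_\lambda-\phi_\lambda)^2\le C\Lambda^2\varepsilon_n^2.\tag{9}$$
Since $\mathrm{Rem}=(\mathbb P\hat\phi_\lambda-\psi_\lambda)+(\mathbb P_n-\mathbb P)(\hat\phi_\lambda-\phi_\lambda)$, Theorem 3 follows.

**Theorem 4(i).** We use Proposition 2.1, Corollary 4.2 and Lemma A.1 of Chernozhukov et al. [2017] in the following form. Take $n$ i.i.d. uniformly bounded vectors of dimension $O(n)$, with coordinate variances bounded away from zero. Uniformly over rectangles, the law of their centered and normalized sum is within $o(1)$ of the Gaussian law with the same covariance. The conditional law of the Gaussian multiplier sum is within $o_P(1)$ of that law. The maximum of the Gaussian vector lies in any interval of length $\eta$ with probability $O(\eta\sqrt{\log n})$.

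It follows that, with probability $1-\alpha+o(1)$, we have $\hat\psi_\lambda-\hat q/\sqrt n\le\mathbb P\hat\phi_\lambda$ for all $\lambda\in\mathcal D_n$. By (9) and (2), $\mathbb P\hat\phi_\lambda\le L(\rho)+\lambda(\rho+b_n)$ for all $\rho$. This proves the coverage statement. Under the stated rate, omitting $b_n$ shifts the critical value by at most $\lambda_1\sqrt n\,b_n=o_P(1/\sqrt{\log n})$. The coverage then changes by $o(1)$.

**Theorem 4(ii).** By (9), Bernstein's inequality and a union bound,
$$\max_{\lambda\in\mathcal D_n}|\hat\psi_\lambda-\psi_\lambda-(\mathbb P_n-\mathbb P)\phi_\lambda|=O_P\Big(\varepsilon_n^2+\varepsilon_n\sqrt{\tfrac{\log n}n}+\tfrac{\log n}n\Big)=o_P(n^{-1/2}).$$
Consider the process $\sqrt n(\mathbb P_n-\mathbb P)\phi_\lambda$ on the dyadic grid. At level $j$ it has $2^j$ increments, whose summands are bounded and have variance $O(2^{-j})$ by (7). Bernstein's inequality bounds the expected largest increment by $C(\sqrt{j2^{-j}}+j/\sqrt n)$. Summing over $j\le\lceil\log_2n\rceil$ shows that the process is bounded in probability and asymptotically equicontinuous. Both Bernstein bounds remain valid when the summands are multiplied by $A_i$, so $\hat q=O_P(1)$.

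The map $\lambda\mapsto\psi_\lambda$ is Lipschitz on $[\lambda_0,\lambda_1]$, and $I$ is bounded. The grid error in (2) is therefore $O(1/n)$, and the uniform rate follows. If $L'(\rho)=-\lambda_*$, then $\lambda_*$ is the unique maximizer of $\psi_\lambda-\lambda\rho$. The empirical maximizer converges to it in probability. Evaluating at the empirical maximizer and at the grid point nearest to $\lambda_*$, and using equicontinuity, gives the expansion. ∎

## E Proof of Theorem 5

Write $\delta=\delta_n$.

### E.1 Upper bound

Let $v_\infty(P)$ be the minimum of $\int f\,d\mu$ over couplings $\mu$ of the laws $P(\cdot\mid Z=z)$. Then $L(0)=\mathbb Ev_\infty(P_X)$. Replacing the coordinates one at a time through maximal couplings shows that this minimum is Lipschitz in each marginal, in total variation.

For any explanation, the law of $y_z(W)$ is within total variation $\int|p_z/e_z-1|\,d\mu$ of $P(\cdot\mid Z=z)$. Since $D(p,e)\ge\kappa\sum_z(p_z/e_z-1)^2$, we get $\int f\,d\mu\ge v_\infty(P)-C\{\int D(p,e)\,d\mu\}^{1/2}$. Consequently,
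$$0\le v_\infty(P)-v_\lambda(P)\lesssim1/\lambda,\qquad0\le L(0)-L(\rho)\lesssim\sqrt\rho.\tag{10}$$

We claim that $|\phi_P|\lesssim1$ uniformly in $\lambda>0$. For $\lambda\le1$, this is Theorem 1 in setting (B). For $\lambda>1$, form $P'$ from $P$ by moving mass $\kappa/(2\lambda)$ from a cell $o'$ to a cell $o$. By (3), (10) and the Lipschitz property of $v_\infty$,
$$\frac\kappa{2\lambda}\{\phi_P(o)-\phi_P(o')\}\le v_\lambda(P')-v_\lambda(P)+\lambda D(e',e)\lesssim\frac1\lambda.$$
Since $P\phi_P=v_\lambda(P)\in[0,1]$, the claim follows.

On half of the sample, estimate each cell probability by truncated least squares over piecewise polynomials. For a bounded response and a linear space of dimension $k$, this estimator has mean squared error at most a constant times $k\log n/n$ plus the squared approximation error, under any law of $X$ [Györfi et al., 2002, Theorem 11.3]. Take cubes of side about $n^{-1/(2s+d)}$ and project the estimate onto $\mathcal M$. This gives $\mathbb E\varepsilon_n^2\lesssim\delta^2\log n$.

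Let $\bar\rho=\max(\rho,\delta^2)$. By (10), $|L(\rho)-L(\bar\rho)|\lesssim r_n(\rho)$. By (10) and convexity, the subgradients of $L$ at $\bar\rho$ have magnitude at most $C/\sqrt{\bar\rho}$. On the other half of the sample, compute $\max_\lambda(\hat\psi_\lambda-\lambda\bar\rho)$ over the positive multiples of $1/n$ up to $1+C/\sqrt{\bar\rho}$. There are three sources of error.

- The grid error is at most $1/n$, because $\psi_\lambda$ is nondecreasing.
- The expected largest sampling error is $O(\sqrt{\log n/n})$, by the claim and Hoeffding's inequality.
- The expected largest bias is $O(\delta^2\log n/\sqrt{\bar\rho})$, by (9).

This proves (i).

### E.2 Two indistinguishable priors

For $j\in\{1,2\}$ and $k\ge1$, there are laws $\pi,\pi'$ on $[-1,1]$ with the same first $k$ moments such that
$$\Big|\int\vartheta_+^j\,d(\pi-\pi')\Big|\gtrsim k^{-12}.$$
By the Hahn–Banach theorem, it suffices to bound from below the uniform error $\epsilon\le1$ of a polynomial approximation $q$ of degree $k$ to $\vartheta_+^j$. Markov's polynomial inequality gives $\|q^{(j+1)}\|_\infty\le2k^6$. Taking the $(j+1)$th finite difference at the points $-ja,\dots,0,a$ gives $a^j\le2k^6a^{j+1}+8\epsilon$. The choice $a=1/(4k^6)$ yields $\epsilon\gtrsim k^{-12}$.

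Let $X$ be uniform and let $P_x=P^{t(x)}$, in the notation of Proposition 1. Take $t=t_0+\tau$, where $t_0$ is a fixed smooth function equal to a constant $t_*$ on $\{x_1\ge2/3\}$. Place $N\asymp h^{-d}$ disjoint cubes of side $h=n^{-1/(2s+d)}$, with corners $x^{(i)}$, in that region. Let
$$\tau(x)=\eta\sum_{i=1}^N\vartheta_i\,B\{(x-x^{(i)})/h\},$$
where $B$ is a nonzero smooth function with values in $[0,1]$ and support inside the unit cube. If $\eta\le c\delta$ for a small constant $c$, the Hölder constraint holds.

Draw the $\vartheta_i$ independently from $\pi$ or from $\pi'$, with $k=\lceil2\log_2n\rceil$. The two prior means of $\int\tau_+^j$ differ by at least a constant times $\eta^jk^{-12}$. The prior standard deviations are $O(\eta^jN^{-1/2})$, which is negligible in comparison.

We next show that the two mixtures of data laws merge. Relative to $\tau=0$, one observation in a cube has likelihood ratio $1+\tau(X)\xi$. Given $X$, the variable $\xi$ has mean zero and variance $\sigma^2=1/(1-t_*^2)$. Condition on the covariates, and consider a cube containing $n'$ of them. Products of the $\xi$'s over distinct subsets are orthogonal, and the terms of degree at most $k$ cancel between the two mixtures. The squared $L^2$-distance between the mixture likelihood ratios is thus at most
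$$4\sum_{l>k}\binom{n'}l(\eta\sigma)^{2l}.$$
We have $\mathbb E\binom{n'}l\le(nh^d)^l=\delta^{-2l}$, and we may take $\eta\sigma\le\delta/2$. The expected total variation distance for one cube is then at most $2^{-k}$. The cubes are conditionally independent, so the total distance is at most $N2^{-k}\to0$.

Consequently, if the values of a functional under the two priors lie in sets a distance $\Delta$ apart with probability tending to one, its minimax risk is at least a constant times $\Delta$.

### E.3 Lower bounds

**Part (iii).** Take $t_0\equiv\gamma$, $\eta=c\delta$ and $j=1$. The cell probabilities exceed $\kappa$ for large $n$, because $(1-\gamma)/4=1/(2+2\Gamma)$. Proposition 1 gives $L_\infty(\Gamma)=\int\tau_+/(1-\gamma)$, and Section E.2 proves the claim. The case $\Gamma=1$ gives the same bound for $L(0)$.

**Part (ii).** First suppose $\sqrt\rho\le\delta(\log n)^{-13}$. The bound for $L(0)$ and (10) give a risk of at least a constant times $\delta(\log n)^{-12}$.

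Otherwise, take a smooth $t_0$ with values in $[0,1/2]$, equal to $1/2$ on $\{x_1\le1/3\}$ and to $0$ on $\{x_1\ge2/3\}$. Let $L_0$ be its sensitivity curve. For $u\in(0,1/2]$, Appendix A shows that the Lagrangian solution at $\lambda=1/m(u)$ uses the value $\min\{t_0(x),u\}$ in (5). Its total cost $\rho(u)$ is continuous and satisfies
$$u^2/6\le\rho(u)\le2u^2.$$
Thus every $\rho'\in(0,1/24]$ equals $\rho(u)$ for some $u\asymp\sqrt{\rho'}$. At that point, $L_0$ has a subgradient $-1/m(u)$ of magnitude at least a constant times $1/\sqrt{\rho'}$.

Take $j=2$ and $\eta=c\min(\delta,\sqrt\rho)$ with $c\le1/2$. Let $T=\int\chi(\tau_+)\le\rho/2$. A solution $u$ of $\rho(u)=\rho-T$ satisfies $u\ge\sqrt\rho/2\ge\eta$. For the perturbed law, the Lagrangian solution at $\lambda=1/m(u)$ therefore removes all harm in the cubes, at cost $T$, and is unchanged elsewhere. Its total cost is exactly $\rho$, so
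$$L(\rho)=L_0(\rho-T).$$
Since $T=\int\tau_+^2+O(\eta^4)$, Section E.2 gives a risk of at least a constant times
$$\frac{\eta^2}{\sqrt\rho\,(\log n)^{12}}\gtrsim\frac{\delta^2}{(\delta+\sqrt\rho)(\log n)^{25}}.$$

It remains to obtain the term $n^{-1/2}$. Compare the constant functions $t=1/4$ and $t+\zeta$, where $\zeta=n^{-1/2}/4$. By convexity, the bound for a constant $t$ is $\min\{b:R_t(b)\le\rho\}$. At $t=1/4$ it is positive, because $R_{1/4}(0)=1/15>\rho$. Formula (5) gives $R_{t+\zeta}(b+\zeta)\ge R_t(b)$, so the two bounds differ by at least $\zeta$. The Kullback–Leibler divergence between the two samples is $O(n\zeta^2)=O(1)$. Le Cam's two-point argument gives a risk of at least a constant times $n^{-1/2}$, which completes the proof. ∎
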